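\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\bf The Signed Hypoexponential Identity:\\ Positive Solutions with Pareto Tails}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A linear combination of independent copies of an exponential variable, with distinct non-zero coefficients, is distributed as a signed mixture of its summands with Lagrange weights. Yanev proved that, for positive coefficients and under Cram\'er's condition, this identity characterizes the exponential distribution. He asked about coefficients of both signs. We show that, for certain six coefficients, the identity also holds for positive random variables with a bounded continuous density and a Pareto tail of index between $4$ and $9/2$. This behavior is exceptional. Once the positive and the negative coefficients are fixed up to a relative scale, at most one value of that scale admits a non-negative solution with an infinite moment. For all but countably many values, every non-zero non-negative solution is exponential. Finally, for every $n\ge3$ we give $n$ coefficients for which there is a two-sided solution satisfying Cram\'er's condition.
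\end{abstract}

\section{Introduction and Main Results}

Let $X_0,X_1,\ldots,X_n$, $n\ge2$, be independent copies of a random variable $X$. For distinct non-zero real numbers $\mu_1,\ldots,\mu_n$, put $S=\mu_1X_1+\cdots+\mu_nX_n$. If $X$ is exponential, a partial fraction expansion gives the {\it hypoexponential identity}
\begin{equation}\label{id}
\Law(S)=\sum_{j=1}^n\ell_j\Law(\mu_jX),\qquad
\ell_j=\prod_{i\ne j}\frac{\mu_j}{\mu_j-\mu_i}.
\end{equation}

Arnold and Villase\~nor \cite{AV} proved a converse for $\mu=(1,1/2)$. Yanev \cite{Y20} proved it for all distinct positive coefficients, when $X$ is non-negative, has a density, and satisfies Cram\'er's condition ($\E e^{t|X|}<\infty$ for some $t>0$). He proposed the study of tied coefficients and of coefficients of both signs. One pattern of ties is treated in \cite{Y22}, by means of a different identity.

Rastegar and Roitershtein \cite{RR} allowed both signs. They showed that a real solution of (\ref{id}) is a constant multiple of an exponential variable if all its moments are finite and
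\begin{equation}\label{nr}
\sum_{k_1+\cdots+k_n=k}\mu_1^{k_1}\cdots\mu_n^{k_n}\ne\sum_{j=1}^n\mu_j^k
\qquad\mbox{for all }k\ge2.
\end{equation}
They conjectured that (\ref{nr}) is superfluous for $n\ge3$. Salazar \cite{Sa} refuted this for $n=3$ with a symmetric law. For $\mu=(1,-1)$ and $X\ge0$, identity (\ref{id}) is the equation $|X_1-X_2|\stackrel d=X$ of Puri and Rubin \cite{PR}, whose non-exponential solutions are discrete (see also \cite{St}). Thus none of these exceptions is a lifetime distribution with a density.

{\it Can a non-negative random variable with a density satisfy (\ref{id}) without being exponential?} Our main result is that it can.

\begin{theorem}\label{t1}
There are $q_0\in(0,1)$ and a dense open set $\mathcal O\subset(q_0,1)$ with the following property. Let $q\in\mathcal O$, let $p$ be sufficiently close to $q^2$, and let $\log p/\log q$ be irrational. Then, for
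\[
\mu=(1,\,q,\,p,\,-1,\,-q,\,-p),
\]
identity (\ref{id}) has a solution $X>0$ whose density $f$ is bounded, continuous and strictly positive on $[0,\infty)$, and
\[
f(x)\sim Cx^{-1-\alpha}\quad(x\to\infty),\qquad C>0,\quad 4<\alpha<9/2.
\]
Such densities exist arbitrarily close to $e^{-x}$, uniformly and in $L^1$. They include families with any finite number of independent parameters.
\end{theorem}

One may take $q$ and $p$ rational, and so obtain integer coefficients after rescaling.

The second theorem shows that heavy tails require an exact balance between the positive and the negative coefficients. We state it in a form that allows ties. Let $Z_0,\ldots,Z_n$ be unit exponential variables, independent of each other and of the $X_j$'s. Put $S^*=\sum_{j=1}^n\mu_jZ_j$ and consider
\begin{equation}\label{prod}
Z_0\,S\stackrel d=X_0\,S^*.
\end{equation}
For distinct coefficients this is equivalent to (\ref{id}). Indeed, multiplication by $Z_0$ turns (\ref{id}) into (\ref{prod}). This operation is injective on finite signed measures, because $\E Z_0^{it}=\Gamma(1+it)\ne0$ for real $t$.

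\begin{theorem}\label{t2}
Let $\mu_1,\ldots,\mu_n$ be non-zero, not necessarily distinct. Suppose that $X\ge0$ satisfies (\ref{prod}) and $\Pb(X>0)>0$. Then $X$ is exponential in each of the following cases:
\begin{description}
\item{\rm(i)} all coefficients have the same sign;
\item{\rm(ii)} exactly one coefficient is positive, or exactly one is negative, and $X$ has no atoms;
\item{\rm(iii)} $\mu=(a_1,\ldots,a_r,-tb_1,\ldots,-tb_{n-r})$, where $1\le r<n$, $a_i,b_j>0$, and $t>0$ lies outside a countable set depending only on $a$ and $b$.
\end{description}
Moreover, for given $a$ and $b$ as in {\rm(iii)}, there is at most one $t>0$ for which (\ref{prod}) has a non-negative solution with an infinite moment of positive order.
\end{theorem}

Theorem \ref{t1} shows that this single value of $t$ can occur. Cases (i) and (ii) give the following.

\begin{corollary}
For $n=2$ and $n=3$, and any non-zero coefficients, every non-negative solution of (\ref{prod}) without atoms is exponential.
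\end{corollary}

The last theorem extends Salazar's negative answer to every sample size.

\begin{theorem}\label{t3}
For every $n\ge3$ there are distinct non-zero $\mu_1,\ldots,\mu_n$ for which (\ref{id}) has a solution that has a density, satisfies Cram\'er's condition, and takes both signs with positive probability.
\end{theorem}

Section 2 sets up the notation and proves five lemmas. The theorems are proved in Section 3, and Section 4 describes what remains open.

\section{Auxiliaries}

Lemmas \ref{lx}--\ref{lq} prepare the proof of Theorem \ref{t1}. In them $(a_1,a_2,a_3)=(1,q,p)$, and $\ell_j$ is the common weight of $a_j$ and $-a_j$. Write
\[
\ell_j=\frac12\prod_{i\ne j}\frac{a_j^2}{a_j^2-a_i^2},\qquad
h(s)=\sum_{j=1}^3\ell_ja_j^s,\qquad
\Delta(s)=\sum_{j=1}^3(1-\ell_j)a_j^s.
\]
The Lagrange identities give $h(-2)=0$, $\Delta(0)=5/2$, and
$2\Delta(4)=\sum a_j^4-\sum_{i<j}a_i^2a_j^2>0$. For $p=q^2$,
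\begin{equation}\label{hgeo}
h(s)=\frac{(1-q^{s+2})(1-q^{s+4})}{2(1-q^2)(1-q^4)}.
\end{equation}
As $q\to1$, this tends to $(s+2)(s+4)/16$, while $\ell_1,\ell_3\to\infty$. Hence there is $q_0$ such that, for $q_0<q<1$ and $p$ in a small compact interval $I$ around $q^2$,
\begin{equation}\label{signs}
\ell_1,\ell_3>1,\qquad \ell_2<0,\qquad h(-5/2)<0,\qquad \Delta(9/2)<0.
\end{equation}
The function $q^{-s}\Delta(s)$ is then strictly concave. So $\Delta$ has exactly one positive zero $\alpha=\alpha(p)$, and
\[
4<\alpha<9/2,\qquad \Delta'(\alpha)<0,\qquad \Delta>0\ \mbox{on}\ [0,\alpha).
\]

{\bf Function spaces.} We consider Laplace transforms on the axis $i\R$ and put $\vartheta=z\,d/dz$. Let $\cK$ be the Hilbert space of functions $W$ with $\vartheta^kW\in L^2(i\R)$ for $0\le k\le6$. These are the transforms of the functions $w$ with $(x\,d/dx)^kw\in L^2(\R)$, $k\le6$. Restricting $w$ to $x>0$ defines a bounded projection $\Pi$ on $\cK$, which commutes with dilations by positive numbers. Let $\cB$ be the Hilbert space of functions
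\[
u=\frac{c_1z+c_2z^2+c_3z^3}{(1+z)^6}+\rho W,\qquad
\rho(z)=\frac{z^4}{(1+z)^6},\quad c_j\in\C,\quad W\in\cK.
\]
Let $\cB^+$ be the subspace where $\Pi W=W$, and $\cB^e$ the subspace of even functions.

In terms of the Sobolev space $H^6$ in the variable $\log|z|$, an element of $\cB$ is a cubic without constant term plus an element of $|z|^{7/2}H^6$ near zero, and it lies in $|z|^{-5/2}H^6$ near infinity. Cauchy's estimates and the Paley--Wiener theorem therefore give the following criterion.
\begin{description}
\item{(C)} Let $u$ be holomorphic in a conic neighborhood of $i\R\setminus\{0\}$. Suppose that it is a cubic without constant term plus $O(|z|^4)$ for $|z|\le1$, and is $O(|z|^{-11/4})$ for $|z|\ge1$. Then $u\in\cB$, with norm controlled by these bounds and the cubic. If the same holds in a sector $|\arg z|<\pi/2+\eta$, then $u\in\cB^+$.
\end{description}

Put $\omega=2\pi/\log(1/q)$. By (\ref{hgeo}), the points $s_k=-2+ik\omega$, $k\in\mathbb Z$, are simple zeros of $h$ when $p=q^2$. Given $M$, shrink $I$ so that those with $|k|\le M$ continue to distinct zeros $s_k(p)$ with $|\re s_k(p)+2|<1/4$. Define
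\[
e_s(z)=z(1+z)^{s-1},\qquad
\cD_M=\cB^+\oplus\operatorname{span}\{e_{-1},\ e_{s_k(p)}:|k|\le M\}.
\]
For every $p$ we identify $\cD_M$ with the fixed space $\cB^+\oplus\C^{2M+2}$.

For $u\in\cD_M$ and $\varphi=(1+z)^{-1}+u$, let
\[
\cF(u)=\sum_{j=1}^3\ell_j\big[\varphi(a_jz)+\varphi(-a_jz)\big]-\prod_{j=1}^3\varphi(a_jz)\varphi(-a_jz).
\]
Identity (\ref{id}) reads $\cF(u)=0$, and $\cF(0)=0$.

The map $\cF:\cD_M\to\cB^e$ is a continuous polynomial. For the product, this holds because $H^6$ is an algebra and each factor lies in $|z|^{-1/2}H^6$ near infinity. For the sum, it follows from (C). Indeed, $h(s_k(p))=0$ removes the leading term of $e_{s_k(p)}$ at infinity, terms in $z^{-1}$ cancel by parity, and terms in $z^{-2}$ cancel because $h(-2)=0$.

The derivative $L=L_p=\cF'(0)$ is given by $Lu(z)=Tu(z)+Tu(-z)$, where
\[
Tu(z)=\sum_{j=1}^3m_j(z)u(a_jz),\quad
m_j(z)=\ell_j-\frac{1+a_jz}{P(z)},\quad
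P(z)=\prod_{j=1}^3(1-a_j^2z^2).
\]

For a function $f$ on $\R$ write $f_a(x)=|a|^{-1}f(x/a)$. Let $\cY$ be the space of continuous functions on $(0,\infty)$ with finite norm $\sup(1+x)^{11/2}|\gamma(x)|$.

\begin{lemma}\label{lx}
Each $u\in\cD_M$ is the Laplace transform of a continuous function $v$ on $[0,\infty)$ with $\int v=0$ and
\begin{equation}\label{vb}
|v(x)|\le C\|u\|(1+x)^{-9/2}\quad(x\ge0),\qquad
|v'(x)|\le C\|u\|x^{-11/2}\quad(x\ge1).
\end{equation}
Let $f=e^{-x}+v$ on $[0,\infty)$ and $f=0$ elsewhere. Then
\[
\cG(u)=\Big(f_{a_1}*f_{-a_1}*\cdots*f_{a_3}*f_{-a_3}-\sum_{j=1}^3f_{a_j}\Big)\Big|_{(0,\infty)}
\]
is a continuous polynomial map from $\cD_M$ to $\cY$. Its bounds depend only on those in (\ref{vb}) and are uniform in $p\in I$.
\end{lemma}

\begin{proof}
The function $e_s$ is the transform of $(x^{-s}e^{-x})'/\Gamma(1-s)$, and $z^j(1+z)^{-6}$, $j\le3$, is the transform of $\kappa^{(j)}$, where $\kappa=x^5e^{-x}/5!$. These satisfy (\ref{vb}).

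For $u=\rho W$ we have $v=(\kappa*w)^{(4)}$. Since $\kappa^{(4)},\kappa^{(5)}\in L^2$, both $v$ and $v'$ are bounded and continuous. Sobolev's inequality in $\log x$ gives $|w^{(j)}(x)|\le C\|W\|x^{-j-1/2}$ for $j\le5$. For large $x$, split $w$ by a smooth cutoff between $x/4$ and $x/2$. The left part contributes an exponentially small term. For the right part, put the derivatives on that part. This proves (\ref{vb}). Also $\int v=u(0)=0$.

Write the convolution at a large point $x$ as an integral over $x_1+\cdots+x_6=x$. The region where at least two of the $|x_i|$ exceed $x/12$ contributes $O(x^{-9/2}x^{-7/2})$. Elsewhere exactly one variable is large. It is at least $7x/12$, so only the factors $f_{a_j}$ can carry it. Replacing this factor by $f_{a_j}(x)$ costs $O(x^{-11/2})$, by the bound on $v'$ and the finiteness of $\int x|f|$. The other five factors integrate to $1+O(x^{-7/2})$. Thus the polynomial map $\cG$ is bounded on bounded sets, and hence continuous.
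\end{proof}

Inverting the transforms on $x>0$, we find that
\begin{equation}\label{ren}
\sum_{j=1}^3(\ell_j-1)v_{a_j}=\gamma
\end{equation}
holds with $\gamma=\cG(u)-\cG(0)$ if $\cF(u)=0$, and with $\gamma=\cG'(0)u$ if $Lu=0$. We define the functional
\[
\Lambda u=\Lambda_pu=\int_0^\infty x^\alpha\,(\cG'(0)u)(x)\,dx.
\]
It is bounded uniformly in $p\in I$. The next lemma, which uses the method of implicit renewal theory \cite{Go}, shows that it measures the tail.

\begin{lemma}\label{lr}
Let $\log p/\log q$ be irrational. Suppose that (\ref{ren}) holds with $\gamma\in\cY$ and that $x^{9/2}v(x)$ is bounded. Then
\[
\sup_{x>0}x^{1+\alpha}|v(x)|\le C\|\gamma\|_{\cY},\qquad
\lim_{x\to\infty}x^{1+\alpha}v(x)=\frac1{\Delta'(\alpha)}\int_0^\infty x^\alpha\gamma(x)\,dx,
\]
where $C$ depends only on $p$ and $q$.
\end{lemma}

\begin{proof}
Put $c=(1-\ell_2)q^\alpha$. Let $\xi$ take the values $\log(a_j/q)$, $j=1,3$, with probabilities $(\ell_j-1)a_j^\alpha/c$. By (\ref{signs}) and $\Delta(\alpha)=0$, this is a probability law. It is non-arithmetic, with mean $-\Delta'(\alpha)/c>0$. For $Y(y)=e^{(1+\alpha)y}v(e^y)$ and $\tilde\gamma(y)=e^{(1+\alpha)y}\gamma(e^y)$, equation (\ref{ren}) becomes
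\[
Y(y)=\E Y(y-\xi)-c^{-1}\tilde\gamma(y+\log q).
\]
With $b=\alpha-7/2$ we have $Y(y)=O(e^{by})$ on $\R$, and $\E e^{-b\xi}<1$ because $\Delta(7/2)>0$. Iteration therefore gives $Y=-c^{-1}\mathcal U*\tilde\gamma(\cdot+\log q)$, where $\mathcal U$ is the renewal measure of $\xi$. The masses that $\mathcal U$ gives to unit intervals are bounded. The function $\tilde\gamma$ is continuous and
$|\tilde\gamma(y)|\le\|\gamma\|_{\cY}e^{-(9/2-\alpha)|y|}$.
The bound follows, and the limit follows from the renewal theorem on the line (\cite{Fe}, Section XI.9).
\end{proof}

Call a family of operators {\it collectively compact} if the images of the unit ball all lie in one compact set.

\begin{lemma}\label{lf}
There are uniformly bounded operators $G_p:\cB^e\to\cB^+$, $p\in I$, such that the family $L_pG_p-\mathrm{Id}$ is collectively compact.
\end{lemma}

\begin{proof}
We first invert $T$ on $\rho\cK$. At $z=it$ put $\Phi=1/P(it)\in(0,1]$. Then $|m_2|\ge|\ell_2|$, and for $j=1,3$,
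\[
|m_j|^2=\ell_j^2-2\ell_j\Phi+(1+a_j^2t^2)\Phi^2\le\ell_j^2.
\]
Hence, for some $\theta<1$ independent of $p$, the inequality
\begin{equation}\label{dom}
|m_1(it)|\,\sigma(a_1t)+|m_3(it)|\,\sigma(a_3t)\le\theta\,|m_2(it)|\,\sigma(a_2t)
\end{equation}
holds for $\sigma=|t|^{-5/2}$ and all $t\ne0$, because $h(-5/2)<0$. It holds for $\sigma=|t|^{7/2}$ and small $t$, because $\Delta(7/2)>0$. So it holds for all $t\ne0$ with $\sigma=\min(R|t|^{7/2},|t|^{-5/2})$ and $R$ large.

Write $Tu(z)=m_2(z)\,(u-Ku)(a_2z)$. Since dilations commute, $K^k$ is a sum of $k+1$ weighted dilations. By (\ref{dom}), each has norm at most $\theta^k$ on $L^2(\sigma^{-2}dt/|t|)$. Thus $T$ is invertible on this space, uniformly in $p$. The conjugate of $T$ by dilation by $e^y$ is a smooth function of $y$ in operator norm, since all $\vartheta^km_j$ are bounded. The same is then true of $T^{-1}$. Therefore $T^{-1}$ is uniformly bounded on the domain of $\vartheta^6$, which is $\rho\cK$.

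The operator $\tilde T=\rho^{-1}T\rho$ on $\cK$ is a sum of three dilations multiplied by bounded rational functions. The commutator of $\Pi$ with such a multiplier has finite rank, and it depends continuously on $p$ in norm. Hence the commutators $[\tilde T,\Pi]$ are collectively compact.

Write $g\in\cB^e$ as $(cz^2+z^4W_0)(1-z^2)^{-3}$ with $W_0\in\cK$ even, and put
\[
W=\Big(\frac{1+z}{1-z}\Big)^3\Pi W_0,\qquad G_pg=\rho\,\Pi\tilde T^{-1}W.
\]
Then $g(z)=(\rho W)(z)+(\rho W)(-z)$ up to a term of rank one, and the map $g\mapsto\Pi W-W$ has finite rank. The lemma follows from
$TG_pg=\rho\,\big(\Pi W+[\tilde T,\Pi]\tilde T^{-1}W\big)$.
\end{proof}

Now let $p=q^2$. By the definition of $\ell_j$, the functions
\[
Q_j(z)=\frac{\ell_jP(z)-(1+a_jz)}{(1+a_jz)^2}
\]
are polynomials of degree four, with $Q_j(0)=\ell_j-1$. For $U=(1+z)^2u$, the equation $Tu=r$ becomes
\begin{equation}\label{qd}
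Q_1(z)U(z)+Q_2(z)U(qz)+Q_3(z)U(q^2z)=P(z)r(z).
\end{equation}
We use the classical series and products for linear $q$-difference equations \cite{Bi}. The point to be proved is that certain poles do not cancel.

\begin{lemma}\label{lq}
For $q$ in a dense open set $\mathcal O\subset(q_0,1)$ the following hold.
\begin{description}
\item{\rm(i)} The zeros of $Q_1$ are simple, and no ratio of two different zeros lies in $q^{\mathbb Z}$.
\item{\rm(ii)} Equation (\ref{qd}) with $r=0$ has a solution $z^\alpha V(z)$, where $V$ is meromorphic in $\C$ and $V(0)=1$. The function $V$ has a simple pole at each zero $z_*$ of $Q_1$, and all its poles have the form $q^{-k}z_*$, $k\ge0$.
\end{description}
\end{lemma}

\begin{proof}
We let $q$ range over the punctured unit disc. Let $w,w'$ be the roots of $\chi(w)=\sum_j(\ell_j-1)w^{j-1}$. As $q\to0$ we have $\chi(w)\to-1/2-w-w^2$, so the roots are non-real and conjugate for small $q>0$.

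Remove the finitely many $q$ with $\ell_1=1$ or $\ell_3=1$, and then those with $w'/w\in q^{\mathbb Z}$. For each exponent the last condition is algebraic and fails for small $q>0$. Locally only finitely many exponents matter. So what remains is a connected open set $\Omega$ with countable complement.

Put $\hat Q_j=Q_j/Q_j(0)$. For $q\in\Omega$ the equation
\begin{equation}\label{H}
Q_1(0)H(z)+wQ_2(z)H(qz)+w^2Q_3(z)\hat Q_1(qz)H(q^2z)=0
\end{equation}
has a unique power series solution $H_w$ with $H_w(0)=1$. Indeed, in the recursion the $k$th coefficient has the factor $\chi(wq^k)\ne0$, which tends to $Q_1(0)$, and the preceding eight have factors $O(|q|^k)$. It follows that $H_w$ is entire and locally holomorphic in $q$. Hence
\[
\mathcal R(q)=\prod_{Q_1(z_*)=0}H_w(z_*)H_{w'}(z_*)
\]
is holomorphic on $\Omega$. We show that (i) holds and $\mathcal R(q)\ne0$ for small $q>0$.

We have
\[
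(1+z)Q_1(z)=\ell_1(1-z)(1-q^2z^2)(1-q^4z^2)-1,\qquad \ell_1\to1/2.
\]
Rescaling shows that $Q_1$ has four simple real zeros, asymptotic to $\pm q^{-1}$ and $\pm q^{-2}$. So (i) could fail only if $Q_1(z)=Q_1(qz)=0$ with $|z|\sim q^{-2}$. These two equations imply $(1-z)(1+qz)=1-q^6z^2$, which is impossible for such $z$. Next, since $\ell_3\sim q^6/2$,
\[
Q_3(y/q^2)\longrightarrow\frac{y^4(1-y)-2}{2(1+y)}=-\tfrac12\big[(y^2-y)^2+(y-1)^2+1\big]
\]
coefficientwise. Thus $Q_3$ has no real zeros for small $q$.

By (\ref{H}) and $ww'=Q_1(0)/Q_3(0)$, the function
\[
\mathcal W(z)=w'H_w(z)H_{w'}(qz)-wH_{w'}(z)H_w(qz)
\]
satisfies $\mathcal W(z)=\hat Q_3(z)\hat Q_1(qz)\mathcal W(qz)$. Consequently, for small $q>0$,
\[
\mathcal W(z_*)=(w'-w)\prod_{k\ge0}\hat Q_3(q^kz_*)\hat Q_1(q^{k+1}z_*)\ne0.
\]
So $H_w(z_*)$ and $H_{w'}(z_*)$ are not both zero. They are complex conjugates, so neither is zero, and $\mathcal R(q)\ne0$.

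It follows that $\mathcal R$ has at most countably many zeros. Also (i) fails for at most countably many $q$, since it consists of countably many non-trivial algebraic conditions. For $q\in(q_0,1)$ take $w=q^\alpha$. Then $\chi(wq^k)=-\Delta(\alpha+k)\ne0$ for $k\ge1$, so $H_w$ is defined and continuous in $q$ on the whole interval. Let $\mathcal O$ be the set where (i) holds and $H_w(z_*)\ne0$ for all $z_*$. It is open and dense. By (\ref{H}), the function
$V(z)=H_w(z)\big/\prod_{k\ge0}\hat Q_1(q^kz)$
satisfies (ii).
\end{proof}

The last lemma concerns arbitrary non-zero coefficients. It follows Linnik's approach to identically distributed linear forms (\cite{KLR}, Chapter 2), in which positivity forces a characteristic exponent to be real. With $x_\pm=\max(\pm x,0)$, put
\[
\Delta_\pm(s)=\sum_{j=1}^n(\mu_j)_\pm^s-\frac{\E(S^*)_\pm^s}{\Gamma(1+s)},\qquad
J_\pm(s)=\E\Big[S_\pm^s-\sum_{j=1}^n(\mu_jX_j)_\pm^s\Big].
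\]

\begin{lemma}\label{lm}
Let $X\ge0$ satisfy (\ref{prod}), and let $\beta=\sup\{s\ge0:\E X^s<\infty\}$. Then $\beta>0$. If $\beta<\infty$, then $J_\pm$ are holomorphic near $\beta$. For each sign with $\Delta_\pm\not\equiv0$, the quotient $J_\pm/\Delta_\pm$ then has a pole at $\beta$. In particular, $\Delta_+(\beta)=\Delta_-(\beta)=0$.
\end{lemma}

\begin{proof}
Let $\bar G(y)=\Pb(X>e^y)$. Choose $K,\eta>0$ with $n\Pb(X\le K)^{n-1}\Pb(Z_0>\eta)\ge3/2$. Consider the disjoint events that $Z_0>\eta$, one $X_j$ exceeds $e^y$, and the others are at most $K$. They show that, for some $c$ and $y_0$,
\[
\tfrac32\bar G(y)\le\Pb(Z_0|S|>e^{y-c})=\E\,\bar G(y-c-\log|S^*|),\qquad y\ge y_0.
\]
Choose $\epsilon>0$ with $e^{\epsilon c}\E|S^*|^\epsilon\le3/2$. Then $\delta=\sup_y(\bar G(y)-e^{-\epsilon(y-y_0)})_+$ satisfies $\delta\le2\delta/3$. So $\delta=0$ and $\beta>0$.

Suppose $\beta<\infty$. By (\ref{prod}), $J_\pm(s)=-\Delta_\pm(s)\E X^s$ for $0<\re s<\beta$. Let $d=\min(1,\beta/2)$, and let $\xi_1\ge\xi_2$ be the two largest of the $|\mu_jX_j|$. For $\re s>d$, the functions $x_\pm^s$ are H\"older continuous of order $d$ on $[-n,n]$. Hence the integrand in $J_\pm$ is bounded, locally uniformly in $s$, by
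\[
C\xi_1^{\re s-d}\xi_2^{d}\le C'\sum_{i\ne j}X_i^{\re s-d}X_j^d.
\]
So $J_\pm$ are holomorphic for $d<\re s<\beta+d$. By Landau's theorem, the Laplace transform of a positive measure is singular at a finite abscissa of convergence (\cite{Wi}, Chapter II, Theorem 5b). Thus $\E X^s$ is singular at $\beta$, and the claim follows.
\end{proof}

\section{Proofs of the Theorems}

The proof of Theorem \ref{t1} has four steps.
\begin{itemize}
\item For $p=q^2$, solve $Lu=g$ for a dense set of $g$, allowing infinitely many $e_{s_k}$.
\item For $p=q^2$, find a solution of $Lu=0$ with $\Lambda u\ne0$.
\item Deduce that $(L_p,\Lambda_p)$ is onto for some $M$ and all $p$ near $q^2$.
\item Apply the implicit function theorem, and obtain positivity from Lemma~\ref{lr}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t1}]
Fix $q\in\mathcal O$.

{\it Step 1.} Let $p=q^2$. Rational functions with poles only at $\pm1$ are dense in $\cK$. To see this, take a smooth $W$ with compact support in $i\R\setminus\{0\}$. Then approximate $(1+z)W$ in $C^6$ on the unit circle by Laurent polynomials in $(1-z)/(1+z)$. Such rational functions are therefore dense in $\cB^e$ as well.

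Let $g\in\cB^e$ be one of them, and let $r$ be its principal part at $-1$. Since $g(0)=0$ and $g=O(z^{-4})$,
\[
g(z)=r(z)+r(-z),\qquad r(0)=0,\qquad r(z)=r_1/z+O(z^{-3}).
\]
It suffices to solve $Tu=r$.

Equation (\ref{qd}) has a power series solution $U_0$ with $U_0(0)=0$. Indeed, in the recursion its $k$th coefficient has the factor $-\Delta(k)$, which is bounded away from zero. The other factors are bounded, so the series converges near zero. The equation continues $U_0$ meromorphically to $\C$. In the slit plane $\C\setminus(-\infty,0]$ its poles have the form $q^{-k}z_*$, $k\ge0$. By Lemma \ref{lq}(i), the pole at $z_*$ itself is at most simple.

The function $z^{i\omega}$ is invariant under $z\mapsto qz$. So for every polynomial $\psi$,
\begin{equation}\label{U}
U(z)=U_0(z)+\psi(z^{i\omega})\,z^\alpha V(z)
\end{equation}
solves (\ref{qd}) in the slit plane. For the zeros $z_*$ in that plane, the numbers $z_*^{i\omega}$ are distinct and non-zero. By Lemma \ref{lq}(ii), we can choose the values $\psi(z_*^{i\omega})$ to cancel all the poles at the $z_*$, and we can also require $\psi(0)=1$. By (\ref{qd}), $U$ is then holomorphic in the whole slit plane. Put $u=U/(1+z)^2$. Since $\alpha>4$, near zero $u$ is a cubic without constant term plus $O(|z|^4)$.

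We next examine $u$ as $z\to\infty$ in $|\arg z|\le3\pi/4$. There $m_j=\ell_j+O(|z|^{-5})$, so $Tu=r$ gives $u=O(|z|^N)$ for some $N\ge0$. Let $Dy(z)=y(qz)$ and $\tilde u=u-r_1/(h(-1)z)$. By (\ref{hgeo}),
\[
\ell_1(1-q^4D)(1-q^2D)\tilde u=O(|z|^{-3}+|z|^{N-5}).
\]
By a geometric series, $(1-q^jD)y=O(|z|^b)$ with $b>-j$ implies $y=O(|z|^b)$. So $N$ can be replaced by $\max(N-5,0)$, and eventually by $0$. One more application gives $(1-q^2D)\tilde u=O(|z|^{-3})$, that is,
\[
z^2\tilde u(z)-(qz)^2\tilde u(qz)=O(|z|^{-1}).
\]
Thus $z^2\tilde u$ differs by $O(|z|^{-1})$ from a bounded holomorphic function on $|\arg z|<3\pi/4$ that is invariant under $z\mapsto qz$. That function has an expansion $\sum c_kz^{ik\omega}$ with $|c_k|\le Ce^{-3\pi\omega|k|/4}$.

On $\Sigma=\{|\arg z|\le2\pi/3\}$ and on $\{|z|\le1/2\}$ we have $|e_{s_k}|\le Ce^{2\pi\omega|k|/3}$. Moreover,
\[
|e_{s_k}(z)-z^{s_k}|\le C(1+|k|)e^{2\pi\omega|k|/3}|z|^{-3},\qquad z\in\Sigma,\ |z|\ge1.
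\]
After a change of $c_0$, criterion (C) therefore gives
\[
u=u^++\frac{r_1}{h(-1)}\,e_{-1}+\sum_{k\in\mathbb Z}c_ke_{s_k},\qquad u^+\in\cB^+.
\]
By (C) and Stirling's formula, both $\|Le_{s_k}\|$ and the constants in (\ref{vb}) for $e_{s_k}$ are $O(e^{0.7\pi\omega|k|})$. Hence $u$ is the transform of a function $v$ with the decay (\ref{vb}), and $\Lambda u$ is defined. The truncations $u_M\in\cD_M$ of the series satisfy $(Lu_M,\Lambda u_M)\to(g,\Lambda u)$.

{\it Step 2.} Apply Step 1 with $g=r=U_0=0$. Then $Lu=0$, and by (\ref{U}), $u(z)=z^\alpha\psi(z^{i\omega})(1+O(z))$ as $z\downarrow0$. Since $\psi(0)=1$,
\[
\mathcal M(s):=\int_0^\infty u(z)z^{-s-1}dz=\frac1{\alpha-s}+O(1)\qquad\mbox{as }s\uparrow\alpha.
\]
For $0<s<1$ we have $\mathcal M(s)=\Gamma(-s)\int x^sv\,dx$, because $\int v=0$. So (\ref{ren}), with $\gamma=\cG'(0)u$, gives
\[
\int_0^\infty x^s\gamma(x)\,dx=-\frac{\Delta(s)\mathcal M(s)}{\Gamma(-s)}.
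\]
Both sides are analytic for $0<s<\alpha$. Letting $s\uparrow\alpha$, we obtain
\[
\Lambda u=\Delta'(\alpha)/\Gamma(-\alpha)\ne0,
\]
since $\alpha$ is not an integer.

{\it Step 3.} Let $A_p=(L_p,\Lambda_p):\cD_M\to\cB^e\oplus\C$. By Lemma \ref{lf}, its range has finite codimension, and so is closed. For $p=q^2$ these ranges increase with $M$, and by Steps 1 and 2 their union is dense. Hence $A_{q^2}$ is onto for some $M$, which we fix.

The operators $A_p$ are strongly continuous in $p$. For $L_p$ on $\cB^+$, this follows from the strong continuity of dilations. For the remaining basis vectors it follows from the uniform bounds in (C) by dominated convergence. For $\Lambda_p$ it follows in the same way from Lemma \ref{lx}.

Suppose that $A_{p_n}$ is not onto for a sequence $p_n\to q^2$. Take unit vectors $(g_n,\lambda_n)$ orthogonal to the ranges. By strong continuity, every weak limit point is orthogonal to the range of $A_{q^2}$. So $g_n\to0$ weakly, $\lambda_n\to0$, and $\|g_n\|\to1$. Testing against $A_{p_n}G_{p_n}g_n$ gives
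\[
0=\|g_n\|^2+\big\langle(L_{p_n}G_{p_n}-\mathrm{Id})g_n,\,g_n\big\rangle+\bar\lambda_n\Lambda_{p_n}G_{p_n}g_n.
\]
By Lemma \ref{lf} the right side tends to $1$, a contradiction. Thus $A_p$ is onto for all $p$ near $q^2$.

{\it Step 4.} Fix such a $p$ with $\log p/\log q$ irrational. The involution $u(z)\mapsto\overline{u(\bar z)}$ preserves $\cD_M$ and $\cB^e$, commutes with $\cF$, and conjugates $\Lambda$. We restrict to its fixed points, for which $v$ is real. Surjectivity is preserved, so there is $u^*$ with $Lu^*=0$ and $\Lambda u^*=\Delta'(\alpha)$. By Lemma \ref{lr}, its inverse transform satisfies $x^{1+\alpha}v^*(x)\to1$.

Since $L$ is onto, the implicit function theorem describes the zeros of $\cF$ near $0$ as a graph $u=u_0+O(\|u_0\|^2)$ over $u_0\in\ker L$. Take $u_0=\epsilon u_1$, where $u_1\in\ker L$, $\|u_1-u^*\|<\delta$, and $\epsilon,\delta>0$ are small. Let $v$ be the inverse transform of $u$. By Lemma \ref{lx}, $v/\epsilon-v^*$ satisfies (\ref{ren}) with $\|\gamma\|_{\cY}=O(\epsilon+\delta)$. Lemma \ref{lr} yields
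\[
\sup_{x>0}x^{1+\alpha}\,|v(x)/\epsilon-v^*(x)|=O(\epsilon+\delta).
\]
Hence there is $x_0$, independent of small $\epsilon$ and $\delta$, such that $v(x)\ge\epsilon x^{-1-\alpha}/2$ for $x\ge x_0$. On $[0,x_0]$ we have $|v|\le C\epsilon<e^{-x_0}$ for small $\epsilon$.

So $f=e^{-x}+v$ is strictly positive. It has integral one, and it satisfies (\ref{id}) because $\cF(u)=0$. By Lemma \ref{lr}, $x^{1+\alpha}f(x)$ has a finite limit, which is at least $\epsilon/2$. By (\ref{vb}), $f\to e^{-x}$ uniformly and in $L^1$ as $\epsilon\to0$.

These solutions are parametrized by an open subset of $\ker L$. It remains to enlarge this kernel while keeping $p$ fixed. The function $h$ is almost periodic in vertical strips and $h(-2)=0$. By Rouch\'e's theorem, it has infinitely many zeros with $|\re s+2|<1/4$. Adjoining $e_s$ and $e_{\bar s}$ for a new pair of such zeros preserves surjectivity and raises the dimension of the kernel by two. Step 4 applies unchanged after any finite number of these additions.
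\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We first recall the moment argument of \cite{RR}. Suppose that all moments of $X$ are finite and (\ref{nr}) holds. By (\ref{prod}), $\E S^k$ equals $\E X^k$ times the left side of (\ref{nr}). It also equals $\E X^k\sum\mu_j^k$ plus a polynomial in lower moments. So $\E X$ determines all moments. They agree with those of $(\E X)Z_0$, and hence $X$ is exponential.

(i) We may take all $\mu_j>0$. Then (\ref{nr}) holds, and
\[
\Gamma(1+s)\Delta_+(s)=\E\Big[\sum(\mu_jZ_j)^s-(S^*)^s\Big].
\]
For $s>0$ this vanishes only at $s=1$, where its derivative is $\E\sum\mu_jZ_j\log(\mu_jZ_j/S^*)<0$. Since $J_+(1)=0$, Lemma \ref{lm} gives $\beta=\infty$.

(ii) We may write $S=X_1-B$, where $B\ge0$ has no atoms. By lack of memory, $(S^*)_+$ is unit exponential with some probability $\ell>0$ and is zero otherwise. Cancelling the exponential factor in the positive part of (\ref{prod}) gives
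\[
\E\,\overline F(x+B)=\ell\,\overline F(x),\qquad x\ge0,
\]
where $\overline F(x)=\Pb(X>x)$. We use the Lau--Rao theorem \cite{LR}: if $\sigma$ is a non-arithmetic measure on $[0,\infty)$ with $\sigma(\{0\})<1$, then every non-negative locally integrable solution of $H(x)=\int H(x+y)\sigma(dy)$ on $[0,\infty)$ is almost everywhere of the form $ce^{-\lambda x}$. Since $\overline F$ is continuous, $X$ is exponential.

(iii) Let $a_1$ be the largest $a_i$, and write $S^*=a_1(Z_1+R)$. If $\zeta_s$ is an independent gamma variable of shape $1+s$, then conditioning on $R$ gives
\[
D_+(s,t):=a_1^{-s}\Delta_+(s)=\sum_i(a_i/a_1)^s-\E\big[e^R\,{\bf 1}\{\zeta_s>R\}\big].
\]
So $D_+$ is non-increasing in $s$. By the definition of $\Delta_+$, it is strictly increasing in $t$. In the same way, $D_-(s,t)=(t\max b_j)^{-s}\Delta_-(s)$ is non-increasing in $s$ and strictly decreasing in $t$.

Suppose that $(s,t)$ and $(s',t')$ are common zeros of $D_+$ and $D_-$ with $t<t'$. Then $D_+(s,t')>0$ forces $s'>s$, while $D_-(s,t')<0$ forces $s'<s$. So a common zero exists for at most one $t$. By Lemma \ref{lm}, all moments are finite for every other $t$, which proves the last claim of the theorem.

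For each $k\ge2$, the difference of the two sides of (\ref{nr}) is a polynomial in $t$ with a negative linear coefficient. So (\ref{nr}) fails for at most countably many $t$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $n$ be odd, and let $R$ be an odd polynomial of degree $n$ with simple real zeros. For large $c$ we can write $N(z):=1+cR(z)=\prod(1-\mu_jz)$ with distinct non-zero real $\mu_j$. Since $N(z)+N(-z)=2$,
\[
\prod_{j=1}^n\frac1{1-\mu_j^2z^2}=\frac12\Big(\frac1{N(z)}+\frac1{N(-z)}\Big)=\sum_{j=1}^n\frac{\ell_j}{1-\mu_j^2z^2}.
\]
Thus the Laplace distribution satisfies (\ref{id}).

Let $n=2m\ge4$, and take the coefficients $\pm a_j$ with $a_j=\epsilon^{j-1}$, $1\le j\le m$. As $\epsilon\to0$, their weights satisfy $\ell_1\to1/2$ and $\ell_j/a_j\to0$ for $j\ge2$. Put $e(x)=e^{-x}{\bf 1}\{x>0\}$. Let $\mathcal X$ be the space of real functions $ce+v$ on $(0,\infty)$ with finite norm $|c|+\|e^{2x}v\|_\infty$. For $u\in\mathcal X$ and $f=u+\eta{\bf 1}_{(-1,0)}$, define
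\[
\mathcal N(u,\eta)=\Big(\sum_{j=1}^m\ell_j(f_{a_j}+f_{-a_j})-f_{a_1}*f_{-a_1}*\cdots*f_{a_m}*f_{-a_m}\Big)\Big|_{(0,\infty)}.
\]
The function in parentheses is even, so (\ref{id}) is equivalent to $\mathcal N=0$.

Convolution with $\nu$ acts boundedly on the functions of the form $ce+O(e^{-2x})$ on $\R$, with norm at most a constant times $\|\nu\|_*=\int(1+e^{2y})|\nu(y)|\,dy$. Hence, for $\epsilon<1/2$, $\mathcal N$ is a continuous polynomial map into $\mathcal X$. Direct integration also bounds both
\[
\Big\|e_{-1}*\nu-e_{-1}\int\nu\Big\|_*\quad\mbox{and}\quad\Big\|e*\nu-e\int e^y\nu\Big\|_*
\]
by $C\int|y|(1+e^{2y})|\nu(y)|\,dy$, where now $e_{-1}(x)=e(-x)$. Apply this with $\nu$ equal to the convolution of the $n-2$ factors of small scale. It follows that, as $\epsilon\to0$, the derivative $\partial_u\mathcal N(e,0)$ converges in operator norm to
\[
v\mapsto\frac{v(x)}2-\int_0^\infty v(x+y)e^{-y}dy-e^{-x}\int_0^\infty\Big(e^{-y}+\frac{n-2}2\Big)v(y)\,dy.
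\]
This operator sends $e$ to $-(n-1)e/2$. On $\mathcal X/\R e$ it is $\frac12\mathrm{Id}$ minus an operator of norm at most $1/3$. So it is invertible.

Fix a small $\epsilon$. For small $\eta>0$, the implicit function theorem gives $u$ near $e$ with $\mathcal N(u,\eta)=0$. In particular $e/2\le u\le2e$. The total mass of $f$ is near $1$ and equals its own $n$th power, so it is $1$. Thus $f$ is the required density.
\end{proof}

\section{Concluding Remarks}

Theorem \ref{t1} shows that non-negativity, a continuous positive density and four finite moments do not suffice for (\ref{id}) to characterize the exponential distribution. The irrationality condition is what produces positivity in the construction. For $p=q^2$, the perturbation in Step 2 has a log-periodic factor with non-zero mean, and nothing prevents that factor from changing sign. When $\log p/\log q$ is irrational, the renewal theorem replaces the factor by its mean.

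The proof does not supply numerical values of $q$ and $p$. We also do not know whether six coefficients are needed. For $n=4$ and $n=5$, Theorem \ref{t2} leaves undecided the exceptional values of $t$ when there are at least two coefficients of each sign.

The solutions in Theorem \ref{t1} violate Cram\'er's condition, and those in Theorem \ref{t3} take negative values. Suppose that (\ref{nr}) fails and there are at least two coefficients of each sign. It remains open whether a non-negative solution with a density that satisfies Cram\'er's condition must then be exponential.

\begin{thebibliography}{99}
\bibitem{AV} Arnold, B.C.; Villase\~nor, J.A. Exponential characterizations motivated by the structure of order statistics in samples of size two. {\it Statist. Probab. Lett.} {\bf 2013}, 83, 596--601.
\bibitem{Bi} Birkhoff, G.D. The generalized Riemann problem for linear differential equations and the allied problems for linear difference and $q$-difference equations. {\it Proc. Amer. Acad. Arts Sci.} {\bf 1913}, 49, 521--568.
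\bibitem{Fe} Feller, W. {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed.; Wiley: New York, 1971.
\bibitem{Go} Goldie, C.M. Implicit renewal theory and tails of solutions of random equations. {\it Ann. Appl. Probab.} {\bf 1991}, 1, 126--166.
\bibitem{KLR} Kagan, A.M.; Linnik, Yu.V.; Rao, C.R. {\it Characterization Problems in Mathematical Statistics}; Wiley: New York, 1973.
\bibitem{LR} Lau, K.-S.; Rao, C.R. Integrated Cauchy functional equation and characterizations of the exponential law. {\it Sankhy\=a Ser. A} {\bf 1982}, 44, 72--90.
\bibitem{PR} Puri, P.S.; Rubin, H. A characterization based on the absolute difference of two i.i.d. random variables. {\it Ann. Math. Statist.} {\bf 1970}, 41, 2113--2122.
\bibitem{RR} Rastegar, R.; Roitershtein, A. On a characterization of exponential and double exponential distributions. {\it REVSTAT} {\bf 2025}, 23, 47--52.
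\bibitem{Sa} Salazar, D.S.P. Bernstein functions at work: coalescents, copulas, and subordination. arXiv:2607.04467, {\bf 2026}.
\bibitem{St} Stadje, W. A characterization of the exponential distribution involving absolute differences of i.i.d. random variables. {\it Proc. Amer. Math. Soc.} {\bf 1994}, 121, 237--243.
\bibitem{Wi} Widder, D.V. {\it The Laplace Transform}; Princeton University Press: Princeton, 1941.
\bibitem{Y20} Yanev, G.P. Exponential and hypoexponential distributions: some characterizations. {\it Mathematics} {\bf 2020}, 8, 2207.
\bibitem{Y22} Yanev, G.P. On characterization of the exponential distribution via hypoexponential distributions. arXiv:2204.00867, {\bf 2022}.
\end{thebibliography}

\end{document}
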